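\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption A}
\numberwithin{equation}{section}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\uz}{\underline{\zeta}}
\newcommand{\oz}{\overline{\zeta}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{AN-SPS without a Sample Growth Condition: Sharp Integrability Thresholds for Convex Constrained Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study AN-SPS, the adaptive sample size spectral projected subgradient method of Krklec Jerinki\'c and Ostoji\'c for minimizing a convex expectation. Its almost sure convergence was proved assuming summable weighted sampling errors and Lipschitz constants that do not depend on the observation. We remove both assumptions and determine the integrability that the method needs. For cumulative samples, the answer is an explicit entropy condition on the norm $L$ of the subgradient noise at one solution. The condition is sufficient, and every law of $L$ that violates it admits a divergent run. It holds if $L\log L\log\log\log L$ is integrable. The triple logarithm cannot be reduced, even for the sample size rule used in practice. For independent resampling, finite variance is not enough: among problems with finite variance, the exact condition is $\int_0^\infty\sqrt{P(L>t)}\,dt<\infty$. The feasible set and the solution set may be unbounded, and the algorithm is not modified.
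\end{abstract}

\section{Introduction}\label{sec1}

{\bf The problem.} Let $\Omega\subseteq\mathbb{R}^n$ be closed and convex, let $\xi$ be a random vector in $\mathbb{R}^d$, and let $\tilde f:\mathbb{R}^n\times\mathbb{R}^d\to\mathbb{R}$ be convex, possibly nonsmooth, in its first argument. We are interested in
\begin{equation}\label{prob}
\min_{x\in\Omega} f(x)=E\,\tilde f(x,\xi).
\end{equation}
The solution need not be unique and the subgradients may have heavy tails. An example is the unregularized hinge loss with unbounded attributes.

{\bf Variable sample size schemes.} Given independent copies $\xi_1,\xi_2,\dots$ of $\xi$, these schemes replace $f$ at iteration $k$ by the Sample Average Approximation
$$f_{\cN_k}(x)=\frac1{N_k}\sum_{i\in\cN_k}\tilde f(x,\xi_i),\qquad N_k=|\cN_k|.$$
The SPS method \cite{sps} combines them with spectral coefficients and a nonmonotone line search. Its successor AN-SPS \cite{ansps} scales the subgradient and enlarges the sample only after a short step. The main result of Krklec Jerinki\'c and Ostoji\'c \cite[Theorem 3.3]{ansps} is that the iterates $x_k$ of AN-SPS converge almost surely (a.s.) to a solution. It has two restrictive hypotheses. First, the local Lipschitz constants of $\tilde f(\cdot,\xi)$ must not depend on $\xi$, so the subgradient noise is bounded. Second, for a solution $x^*$,
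\begin{equation}\label{old}
\sum_{k\ge1}\frac{|f_{\cN_k}(x_k)-f(x_k)|+|f_{\cN_k}(x^*)-f(x^*)|}{k}\le C_4<\infty .
\end{equation}
This is an assumption on the output of the algorithm, and dispensing with it is left open in \cite{ansps}. Related hypotheses appear in recent work. For a line search method with cumulative samples on a class of nonconvex problems, Atenas et al.\ \cite{atenas} prove convergence of bounded trajectories under square integrable Lipschitz moduli, the Kurdyka--\L ojasiewicz property and a summability condition on the errors.

{\bf Heavy-tailed noise.} More is known for stochastic approximation, where each observation is used once. Nguyen et al.\ \cite{nguyen} prove a.s.\ convergence under a moment of order $p>1$. For nonexpansive maps with a bounded solution set, they show that the distance to that set vanishes. Karandikar, Rao and Vidyasagar \cite{krv} treat noise without a variance through a generalized strong law. Second moment conditions placed at solutions are used for proximal methods by Bianchi \cite{bianchi} and by Asi and Duchi \cite{asi}. In probability theory, Li, Qi and Rosalsky \cite{lqr} characterize the a.s.\ convergence of $\sum_N |S_N|/N^{1+1/p}$ for a random walk $S_N$. For $p=1$ this is a series like \eqref{old} with the fixed schedule $N_k=k$.

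These results do not cover the main difficulty with AN-SPS. An outlier in the sample lengthens the steps, and long steps prevent the sample from being replaced. The method can therefore spend a long time on its worst samples. We are not aware of earlier necessary and sufficient integrability conditions for a method that selects its own sample size.

{\bf Contributions.} Let $L$ be the norm of the centered random subgradient at a solution, defined after Lemma \ref{mult}, and put
\begin{equation}\label{cs}
t_s=2^{2^s},\qquad c_s=2^s\,E\big[L\,\mathbf 1\{t_s<L\le t_{s+1}\}\big],\qquad s=0,1,\dots
\end{equation}
\begin{itemize}
\item[i)] With cumulative samples, or with geometrically growing samples of any overlap, AN-SPS converges a.s.\ if $\sum_s c_s\log(e+1/c_s)<\infty$. Away from the solution set, only integrability of $\tilde f$ is used (Theorem \ref{main}). Every law of $L$ for which this series diverges admits a divergent run (Theorem \ref{necH}).
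\item[ii)] An integrable $L\log L\log\log\log L$ is sufficient. No moment function of smaller order is sufficient for the sample size rule implemented in \cite{ansps}, whatever the spectral coefficients and the nonmonotone rule (Theorem \ref{necG}). With slower, linear growth of the sample, $L\log L$ suffices (Proposition \ref{linear}).
\item[iii)] With independent samples and finite variances, the exact condition is $\int_0^\infty\sqrt{P(L>t)}\,dt<\infty$ (Theorems \ref{mainI} and \ref{necJ}).
\item[iv)] Condition \eqref{old} can be deleted from \cite[Theorem 3.3]{ansps} (Corollary \ref{cor}).
\end{itemize}
Necessity refers to guarantees that depend only on the law of $L$. A particular problem may need less, for instance if its solution is unique (Proposition \ref{bounded}).

Two ideas are borrowed from harmonic analysis. Adding weak type estimates at the cost of an entropy is due to Stein and Weiss \cite{sw}. Splitting a function at doubly exponential levels, and the resulting triple logarithm, are familiar from the work of Antonov \cite{antonov} and Arias-de-Reyna \cite{arias} on Fourier series.

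{\bf Paper organization.} Section \ref{sec2} recalls the method and specifies the sampling. Sufficient conditions are proved in Section \ref{sec3} and their sharpness in Section \ref{sec4}. Conclusions follow in Section \ref{sec5}, and three proofs are given in the Appendix (Section \ref{sec6}).

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto $\Omega$, and $X^*$, $f^*$ for the solution set and the optimal value of \eqref{prob}. For a function $U$ of $\xi$, its average over the sample $\cN$ is $A_{\cN}U$. Logarithms are natural and $a^+=\max\{a,0\}$. We often use the following standard fact about random variables $X_j\ge0$. If $\sum_jE\min\{1,X_j\}$ is finite, then $\sum_jX_j<\infty$ a.s. If it is infinite and the $X_j$ are independent, then $\sum_jX_j=\infty$ a.s.

\section{The Method}\label{sec2}

Finite sums are settled by \cite[Theorem 3.4]{ansps}, so we state the method for unbounded sample sizes.

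\medskip
\noindent{\bf Algorithm 1: AN-SPS} \cite{ansps}
\begin{itemize}
\item[\bf S0] Fix $x_0\in\Omega$, a sample $\cN_0$, $C_2>1$, $\eta>0$ and $0<\uz\le\zeta_0\le\oz<\infty$. Put $k=0$ and $F_0=f_{\cN_0}(x_0)$.
\item[\bf S1] Take $\bar g_k\in\partial f_{\cN_k}(x_k)$, $q_k=\max\{1,\|\bar g_k\|\}$ and $p_k=-\zeta_k\bar g_k/q_k$.
\item[\bf S2] Put $\alpha_0=1$. For $k\ge1$, test finitely many $\alpha\in(1/k,\min\{1,C_2/k\}]$ for
$$f_{\cN_k}(x_k+\alpha p_k)\le F_k-\eta\alpha\|p_k\|^2 .$$
Let $\alpha_k$ be the largest one that passes, or $1/k$ if there is none.
\item[\bf S3] Put $x_{k+1}=P_\Omega(x_k+\alpha_kp_k)$ and $\theta_k=\|x_{k+1}-x_k\|$.
\item[\bf S4] Take $\zeta_{k+1}\in[\uz,\oz]$.
\item[\bf S5] If $\theta_k<1/N_k$, take a sample $\cN_{k+1}$ of size $N_{k+1}>N_k$. Otherwise keep $\cN_{k+1}=\cN_k$.
\item[\bf S6] Take a finite $F_{k+1}\ge f_{\cN_{k+1}}(x_{k+1})$, increase $k$ by one and return to S1.
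\end{itemize}

A \emph{run} is any sequence obtained from admissible choices in these steps. Put $C=C_2\oz$, $\kappa=C+1$ and $\gamma_k=\alpha_k\zeta_k/q_k$. For $k\ge1$, every run satisfies
\begin{equation}\label{step}
x_{k+1}=P_\Omega(x_k-\gamma_k\bar g_k),\quad \frac{\uz}{kq_k}\le\gamma_k\le\frac{C}{kq_k},\quad \theta_k\le\frac Ck\min\{1,\|\bar g_k\|\}.
\end{equation}
Since the projection is nonexpansive, for all $u\in\Omega$ we also have
\begin{equation}\label{basic}
\|x_{k+1}-u\|^2\le\|x_k-u\|^2-2\gamma_k\bar g_k^T(x_k-u)+C^2/k^2 .
\end{equation}

Step S5 leaves the new sample unspecified. We call the samples \emph{prescribed} if $\cN_k=I_{N_k}$, where $I_N$ is a deterministic set of $N$ indices, and we then write $A_N=A_{I_N}$. Two cases are of particular interest.
\begin{itemize}
\item \emph{Cumulative samples:} $I_N=\{1,\dots,N\}$. The new size is arbitrary and may depend on the data in any way.
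\item \emph{Geometric samples:} the sets $I_N$ are arbitrary and, for a fixed $r>1$, every increase is
\begin{equation}\label{geo}
N_{k+1}=\lceil rN_k\rceil .
\end{equation}
The sizes then run through a deterministic sequence $n_0<n_1<\cdots$. Limits and suprema over $N$ are taken along this sequence.
\end{itemize}
The rule implemented in \cite{ansps} is $N_{k+1}=\lceil\max\{(1+\theta_k)N_k,rN_k\}\rceil$, with cumulative samples. Here it coincides with \eqref{geo}, because $(1+\theta_k)N_k<N_k+1$ at each increase.

We also consider \emph{independent samples}. This means that there is a filtration $(\mathcal F_k)$ such that $x_{k+1}$, $N_{k+1}$ and the observations used up to iteration $k$ are $\mathcal F_k$-measurable and, if $N_{k+1}>N_k$, the new sample consists, conditionally on $\mathcal F_k$, of $N_{k+1}$ independent copies of $\xi$.

\section{Convergence analysis}\label{sec3}

We first show that Step S5 forces linear growth of the sample. Then we reduce convergence to the summability of one sequence of vector averages, and estimate that sequence for each kind of sampling. The following assumption is part of the setting of \cite[Theorem 3.3]{ansps}.

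\begin{assumption}\label{A1}
The set $\Omega$ is closed and convex, $\tilde f(\cdot,\xi)$ is convex on $\mathbb{R}^n$ for every $\xi$, $\tilde f(x,\xi)$ is integrable for every $x\in\mathbb{R}^n$, and $X^*\neq\emptyset$.
\end{assumption}

The next result quantifies \cite[Theorem 3.1]{ansps}. It rests on the bound $\theta_k\le C/k$, which is used in \cite{ansps} for the complexity of finite sums.

\begin{theorem}\label{growth}
Every run of AN-SPS satisfies $N_k\ge k/\kappa$ for all $k$.
\end{theorem}
\begin{proof}
The claim is clear for $k\le1$. Suppose that it holds for some $k\ge1$. If $CN_k<k$, then $\theta_k<1/N_k$ by \eqref{step}, so $N_{k+1}\ge N_k+1\ge(k+1)/\kappa$. Otherwise $\kappa N_{k+1}\ge CN_k+N_k\ge k+1$.
\end{proof}

We now define the noise. The vector $G$ below is, up to centering and sign, a nonanticipativity multiplier in the sense of Rockafellar and Wets \cite{rw}. As usual for multipliers, one vector serves all solutions.

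\begin{lemma}\label{mult}
Suppose that A\ref{A1} holds and let $x^*\in X^*$. There is an integrable $G=G(\xi)$ such that
\begin{equation}\label{G}
G(\xi)\in\partial\tilde f(x^*,\xi)\ \text{ a.s.},\qquad (EG)^T(x-x^*)\ge0\ \text{ for all }x\in\Omega .
\end{equation}
For any such $G$, \eqref{G} remains true with $x^*$ replaced by any $u\in X^*$, with an exceptional null set that does not depend on $u$.
\end{lemma}
\begin{proof}
By optimality, some $g\in\partial f(x^*)$ satisfies $g^T(x-x^*)\ge0$ on $\Omega$ \cite[Theorem 27.4]{rock}. Since $f$ is finite everywhere, each element of $\partial f(x^*)$ is the mean of an integrable selection of $\partial\tilde f(x^*,\xi)$ \cite[Theorem 7.47]{sdr}. This gives $G$.

For $u\in X^*$, the variable $\tilde f(u,\xi)-\tilde f(x^*,\xi)-G^T(u-x^*)$ is nonnegative and has mean $-(EG)^T(u-x^*)\le0$. Hence $(EG)^T(u-x^*)=0$ and the variable vanishes a.s. By continuity and separability of $X^*$, it vanishes for all $u\in X^*$ outside one null set. Outside this set, for every $x$,
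$$\tilde f(x,\xi)\ge\tilde f(x^*,\xi)+G^T(x-x^*)=\tilde f(u,\xi)+G^T(x-u).\qedhere$$
\end{proof}

From now on, $x^*$ and $G$ are any pair satisfying \eqref{G}, and
$$W=G-EG,\qquad L=\|W\|,\qquad w_k=A_{\cN_k}W .$$
We discard the null event on which some observation falls in the exceptional set of Lemma \ref{mult}. The following proposition is then deterministic. Unlike \eqref{old}, it asks for no rate of convergence of function values.

\begin{proposition}\label{path}
Suppose that A\ref{A1} holds and let $\mathcal O\supseteq\Omega$ be open. A run converges to a point of $X^*$ provided that
\begin{itemize}
\item[(a)] $f_{\cN_k}(x)-f_{\cN_k}(x^*)\to f(x)-f^*$ for all $x\in\mathcal O\cap\mathbb{Q}^n$;
\item[(b)] $\sum_{k\ge1}\|w_k\|/k<\infty$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $u\in X^*$ and $d_k=\|x_k-u\|$. By Lemma \ref{mult},
$$\Delta_k:=f_{\cN_k}(x_k)-f_{\cN_k}(u)-w_k^T(x_k-u)\ge(EG)^T(x_k-u)\ge0 .$$
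The subgradient inequality gives $\bar g_k^T(x_k-u)\ge\Delta_k-\|w_k\|d_k$. Put $\varepsilon_k=C\|w_k\|/k$. From \eqref{basic} and $2d_k\le1+d_k^2$ we obtain
$$d_{k+1}^2\le(1+\varepsilon_k)d_k^2-2\gamma_k\Delta_k+\varepsilon_k+C^2/k^2 .$$
Since $\sum_k\varepsilon_k<\infty$, the deterministic case of the Robbins--Siegmund lemma \cite{rs} shows that $d_k$ converges and $\sum_k\gamma_k\Delta_k<\infty$. In particular, the iterates lie in a compact subset of $\Omega$.

Finite convex functions that converge on a dense subset of an open ball converge uniformly on its compact subsets \cite[Theorem 10.8]{rock}. Thus the convergence in (a) is uniform on a compact neighborhood of the closure of $\{x_k\}$. It follows that $\bar g_k$ is bounded, and so $\sum_k\gamma_k=\infty$.

Take $u=x^*$. As $\sum_k\gamma_k(\Delta_k+\|w_k\|)<\infty$, there is a subsequence along which $\Delta_k\to0$ and $w_k\to0$. Along it $f(x_k)\to f^*$, by uniform convergence. Hence some accumulation point $\tilde x$ belongs to $X^*$. The first part with $u=\tilde x$ shows that $\|x_k-\tilde x\|$ converges, and its limit must be zero.
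\end{proof}

To verify (a) and (b) for all runs at once we need maximal inequalities. They are classical, and a proof is included in the Appendix.

\begin{lemma}\label{maxi}
For cumulative or geometric samples there is $C_3\ge1$, depending at most on $r$, such that for every integrable function $U$ of $\xi$ and all $y,t>0$:
\begin{itemize}
\item[(i)] $A_NU\to EU$ a.s.;
\item[(ii)] $P(\sup_NA_NU>y)\le C_3\,EU/y$ if $U\ge0$;
\item[(iii)] $E\sup_{N\ge t}\|A_NU\|^2\le C_3\,E\|U\|^2/t$ if $U$ is vector valued and $EU=0$.
\end{itemize}
\end{lemma}

With $c_s$ as in \eqref{cs}, define
\begin{equation}\label{H}
H(L)=\sum_{s\ge0}\psi(c_s),\qquad \psi(c)=\int_0^1\min\{1,c/y\}\,dy .
\end{equation}
We have $\psi(c)=c\log(e/c)$ for $0<c\le1$ and $\psi(c)=1$ for $c\ge1$. So $H(L)<\infty$ is the condition stated in the Introduction, where terms with $c_s=0$ are read as zero. Let $\Lambda(t)=t\log t\,\log\log\log t$ for $t\ge256$ and $\Lambda(t)=0$ otherwise. Splitting the integral in \eqref{H} at $(s+1)^{-2}$ gives
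$$\min\{1,c_s\}\le\psi(c_s)\le(s+1)^{-2}+2c_s\log(s+1).$$
On $(t_s,t_{s+1}]$, $\log t$ has order $2^s$ and $\log\log\log t$ has order $\log s$. Therefore
\begin{equation}\label{orlicz}
E\Lambda(L)<\infty\ \Longrightarrow\ H(L)<\infty\ \Longrightarrow\ \sum_sc_s<\infty\iff E[L\log^+L]<\infty .
\end{equation}
We can now state the main result.

\begin{theorem}\label{main}
Suppose that A\ref{A1} holds, that the samples are cumulative or geometric, and that $H(L)<\infty$. Then, with probability one, every run of AN-SPS converges to a solution of \eqref{prob}. In particular, this holds if $E\Lambda(L)<\infty$.
\end{theorem}
\begin{proof}
Condition (a) of Proposition \ref{path}, with $\mathcal O=\mathbb{R}^n$, follows from Theorem \ref{growth} and Lemma \ref{maxi}(i). For (b), put $R_s=\sup_{N\ge t_s}\|A_NW\|$, $s\ge1$. By Theorem \ref{growth}, every run satisfies
$$\sum_{\kappa t_s\le k<\kappa t_{s+1}}\frac{\|w_k\|}{k}\le(1+\log t_s)R_s\le2^{s+1}R_s .$$
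The variables $R_s$ depend only on the data, so it suffices to show that $\sum_s2^sR_s<\infty$ a.s.

Let $W_j=W\mathbf 1\{t_j<L\le t_{j+1}\}$ and $V_s=W\mathbf 1\{L\le t_{s-1}\}$. Since $EW=0$,
$$W=(V_s-EV_s)+\sum_{j\ge s-1}(W_j-EW_j).$$
Put $R_s'=\sup_{N\ge t_s}\|A_N(V_s-EV_s)\|$ and $M_j=\sup_NA_N\|W_j\|$. As $E\|W_j\|=2^{-j}c_j$, we have $R_s\le R'_s+\sum_{j\ge s-1}(M_j+2^{-j}c_j)$. Exchanging the order of summation gives
\begin{equation}\label{three}
\sum_{s\ge1}2^sR_s\le\sum_{s\ge1}2^sR_s'+4\sum_{j\ge0}2^jM_j+4\sum_{j\ge0}c_j .
\end{equation}
Since $E\|V_s\|^2\le t_{s-1}EL$ and $t_s=t_{s-1}^2$, Lemma \ref{maxi}(iii) yields $ER'_s\le(C_3EL/t_{s-1})^{1/2}$. So the first series on the right of \eqref{three} has a finite mean. By Lemma \ref{maxi}(ii),
$$E\min\{1,2^jM_j\}=\int_0^1P(2^jM_j>y)\,dy\le C_3\psi(c_j),$$
so the second series is finite a.s. The third is finite by \eqref{orlicz}.
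\end{proof}

Less integrability is needed in two situations. The first is when the sample grows as slowly as Theorem \ref{growth} permits.

\begin{proposition}\label{linear}
Suppose that A\ref{A1} holds, that the samples are cumulative, and that $E[L\log^+L]<\infty$. Then, with probability one, every run with $N_k=O(k)$ converges to a solution of \eqref{prob}.
\end{proposition}
\begin{proof}
Again only (b) needs proof. Let $Z_M=M^{-1}\max_{N\le M}\|NA_NW\|$. Truncate $W$ at $L=\sqrt M$ and center both parts. Doob's $L^2$ inequality for the bounded part and the triangle inequality for the rest give
$$EZ_M\le2(EL)^{1/2}M^{-1/4}+2E\big[L\mathbf 1\{L>\sqrt M\}\big].$$
Hence, a.s., $\sum_mZ_{D2^{m+1}}<\infty$ for all $D\in\mathbb N$. If $N_k\le Dk$ for $k\ge1$, then Theorem \ref{growth} bounds the sum of $\|w_k\|/k$ over $2^m\le k<2^{m+1}$ by $2\kappa DZ_{D2^{m+1}}$.
\end{proof}

The second is when one asks only that the iterates approach a bounded solution set.

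\begin{proposition}\label{bounded}
Suppose that A\ref{A1} holds, that the samples are cumulative or geometric, and that $X^*$ is bounded. Then, with probability one, every run satisfies $\dist(x_k,X^*)\to0$.
\end{proposition}
\begin{proof}
As above, a.s.\ $f_{\cN_k}\to f$ uniformly on compact sets for every run. Let $d_k=\dist(x_k,X^*)$ and fix $\varepsilon>0$. Choose $\delta>0$ such that $f\ge f^*+4\delta$ on the compact set $K_1=\{y\in\Omega:\dist(y,X^*)=\varepsilon\}$. Then choose $\varrho\in(0,\delta]$ such that $f\le f^*+\delta$ on $K_2=\{y:\dist(y,X^*)\le\varrho\}$. For large $k$, we have $f_{\cN_k}\ge f^*+3\delta$ on $K_1$ and $f_{\cN_k}\le f^*+2\delta$ on $K_2$.

Suppose that $d_k\ge\varepsilon$ and let $u$ be the projection of $x_k$ onto $X^*$. The segment $[u,x_k]$ meets $K_1$, so $f_{\cN_k}(x_k)\ge f^*+3\delta$ by convexity, and $\bar g_k\ne0$. The subgradient inequality at $u+\varrho\bar g_k/\|\bar g_k\|$ gives $\bar g_k^T(x_k-u)\ge\delta+\varrho\|\bar g_k\|\ge\varrho q_k$. By \eqref{step} and \eqref{basic}, $d_{k+1}^2\le d_k^2-\uz\varrho/k$ for all large $k$ with $d_k\ge\varepsilon$. Thus $d_k<\varepsilon$ infinitely often. Since $d_{k+1}\le d_k+C/k$ for all $k\geq 1$, it follows that $\limsup_kd_k\le\varepsilon$.
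\end{proof}

Independent samples expose the method to many more outliers. Indeed, $k$ samples of size about $k$ contain about $k^2$ distinct observations. We assume finite variances in this case.

\begin{assumption}\label{A2}
There is an open set $\mathcal O\supseteq\Omega$ such that $\tilde f(x,\xi)-\tilde f(x^*,\xi)$ is square integrable for all $x\in\mathcal O$.
\end{assumption}

\begin{theorem}\label{mainI}
Suppose that A\ref{A1} and A\ref{A2} hold, that the samples are independent, and that
$$J(L):=\int_0^\infty\sqrt{P(L>t)}\,dt<\infty .$$
Then the iterates of AN-SPS converge a.s.\ to a solution of \eqref{prob}.
\end{theorem}

The proof is in the Appendix. We close this section by returning to the Lipschitz hypothesis of \cite{ansps}, under which \eqref{old} is superfluous.

\begin{corollary}\label{cor}
Suppose that A\ref{A1} holds and that every point of $\Omega$ has an open neighborhood on which the functions $\tilde f(\cdot,\xi)$ have a common Lipschitz constant. Then AN-SPS with any prescribed or independent samples converges a.s.\ to a solution of \eqref{prob}.
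\end{corollary}
\begin{proof}
Let $\mathcal O$ be the union of these neighborhoods. The vector $G$ is bounded. So is $\tilde f(x,\xi)-\tilde f(x^*,\xi)$ for each $x\in\mathcal O$, because segments in $\Omega$ are compact. For independent samples, Theorem \ref{mainI} applies. For prescribed samples and bounded $U$, we have $E\|A_NU-EU\|^4=O(N^{-2})$. Hence $\sum_NN^{1/2}\|A_NU-EU\|^4<\infty$ and $\|A_NU-EU\|=O(N^{-1/8})$ a.s. Together with Theorem \ref{growth}, this gives both conditions of Proposition \ref{path}.
\end{proof}

\section{Divergence results}\label{sec4}

We now show that the integrability conditions are sharp. For cumulative samples it is enough to consider
\begin{equation}\label{lin}
\Omega=[-1,1],\qquad\tilde f(x,\xi)=-Y(\xi)\,x,\qquad EY=0 .
\end{equation}
Assumption A\ref{A1} holds, $X^*=\Omega$ and $L=|Y|$. Iteration $k$ moves in the direction of the sign of $A_{N_k}Y$, by at most $C|A_{N_k}Y|/k$. We say that a run \emph{oscillates} if it visits both $1$ and $-1$ infinitely often. The first lemma shows how long a biased sample is kept.

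\begin{lemma}\label{keep}
Consider a run on \eqref{lin} with cumulative samples, and let $\sigma\in\{-1,1\}$. Suppose that $x_k\ne\sigma$ for all $k\ge k_0\ge1$, that $N_{k_0}=N$, and that $\sigma A_NY\ge a$ with $a\in(0,1]$. Then $N_k=N$ for $k_0\le k\le\uz aN$. These iterations move the iterate towards $\sigma$ by at least $\uz a\log(\uz aN/k_0)$ in total.
\end{lemma}
\begin{proof}
While $N_k=N$, the step points to $\sigma$, and the projection is inactive because $x_{k+1}\neq\sigma$. Thus $\theta_k\ge\uz a/k$. For $k\le\uz aN$ this is at least $1/N$, so the sample is kept. Summing over $k$ gives the last claim.
\end{proof}

The converse of Theorem \ref{main} uses the freedom in Step S5. The new size is chosen by a stopping rule: observations are added one at a time, and none is inspected without being included.

\begin{theorem}\label{necH}
Let $L\ge0$ be integrable with $H(L)=\infty$, and let $Y$ be symmetric with $|Y|$ distributed as $L$. There is a stopping rule for cumulative samples such that, with probability one, every run on \eqref{lin} that uses this rule oscillates.
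\end{theorem}
\begin{proof}
Write $Y_i=Y(\xi_i)$. For $s\ge2$, let $B_s$ be the set of integers in $(t_{s-1},t_{s+2}]$ and let $Z_s=\max_{i\in B_s}|Y_i|/i$. If $4^{-s}\le y\le1$ and $t_s<L\le t_{s+1}$, then $t_s<L/y\le t_{s+2}$. In that case at least $L/y-1-t_{s-1}\ge L/(2y)$ indices $i\in B_s$ satisfy $iy<L$. Taking expectations with $y=2^{-s}z$ gives $\sum_{i\in B_s}P(2^s|Y_i|/i>z)\ge c_s/(2z)$ for $2^{-s}\le z\le1$. By independence,
$$P(2^sZ_s>z)\ge1-e^{-c_s/(2z)}\ge\tfrac14\min\{1,c_s/z\}.$$
Hence $E\min\{1,2^sZ_s\}\ge(\psi(c_s)-2^{-s})/4$. These expectations have an infinite sum over some residue class $S$ modulo $4$. The blocks $B_s$, $s\in S$, are disjoint.

The prophet inequality \cite{ks} states that for finitely many independent integrable $X_i\ge0$ there is a stopping time $\nu$ with $EX_\nu\ge\frac12E\max_iX_i$. We apply it to $\min\{1,2^s|Y_i|/i\}$, $i\in B_s$. This gives stopping times $\nu_s\in B_s$, determined by the moduli $|Y_i|$, $i\in B_s$, such that the independent variables $T_s=\min\{1,2^s|Y_{\nu_s}|/\nu_s\}$ satisfy $\sum_{s\in S}T_s=\infty$ a.s.

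Next we show that both series
\begin{equation}\label{both}
\sum_{s\in S}\min\{1,2^s(\sigma A_{\nu_s}Y)^+\},\qquad\sigma=\pm1,
\end{equation}
diverge a.s. Represent $Y_i=\epsilon_i|Y_i|$ with independent fair signs, and condition on all moduli. Let $\chi_s$ be the indicator that $\epsilon_{\nu_s}$ equals the sign of $\sum_{i<\nu_s}Y_i$, where zero has sign $1$. The $\chi_s$ are independent fair Bernoulli variables, so $\sum_{s\in S}\chi_sT_s=\infty$ a.s. If $\chi_s=1$, then $|A_{\nu_s}Y|\ge|Y_{\nu_s}|/\nu_s$. Thus at least one of the series \eqref{both} diverges. Changing finitely many signs changes their terms by $O(2^s/t_{s-1})$, so the divergence of each is a tail event. By symmetry these two events have the same probability, which must therefore be one.

Call $s\in S$ \emph{$\sigma$-good} if $\sigma A_{\nu_s}Y\ge4^{-s}$. The series \eqref{both} still diverges when restricted to the $\sigma$-good indices. The rule is as follows. Keep a target $\sigma$, initially $1$, and reverse it whenever an iterate equals it. When S5 requires an increase, add observations until the size equals $\nu_s$ for a $\sigma$-good $s$.

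Suppose that the target is eventually constant, equal to $\sigma$. Then $x_k\ne\sigma$ for large $k$. By Theorem \ref{growth}, the run eventually passes through all $\sigma$-good sizes in order, and all its steps point to $\sigma$. Such a size $\nu_s>t_{s-1}$ follows a size at most $t_{s-2}$, so it is first used at an iteration $k_0\le\kappa t_{s-2}+1$. Apply Lemma \ref{keep} with $a=\min\{1,\sigma A_{\nu_s}Y\}$. Since $\log(t_{s-1}/t_{s-2})=2^s(\log2)/4$, for large $s$ this sample moves the iterate by at least
$$\uz a\log\frac{\uz\,4^{-s}t_{s-1}}{\kappa t_{s-2}+1}\ge\frac{\uz}{8}\,2^sa\ge\frac{\uz}8\min\{1,2^s\sigma A_{\nu_s}Y\}.$$
The total displacement is infinite, which is impossible in $[-1,1]$. So the target is reversed infinitely often.
\end{proof}

The preceding rule was designed to fail. The next theorem concerns the rule of \cite{ansps} itself. While the sample mean is very small, \eqref{geo} lets the sample size run far ahead of the iteration counter. An outlier is then met while the steps are still long, and Lemma \ref{keep} applies.

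\begin{theorem}\label{necG}
Let $\Phi:[0,\infty)\to[0,\infty)$ satisfy $\Phi(t)/\Lambda(t)\to0$ as $t\to\infty$. There is a centered discrete variable $Y$ with $E\Phi(|Y|)<\infty$ and $E[|Y|\log^+|Y|]<\infty$ such that, with probability one, every run on \eqref{lin} with cumulative samples and rule \eqref{geo} oscillates.
\end{theorem}
\begin{proof}
\emph{The distribution.} Let $S=\{4,8,12,\dots\}$ and let $\xi$ be uniform on $[0,1]$. Take pairwise disjoint intervals $\Xi_s,\Xi'_s\subset[0,1]$, $s\in S$, of lengths $t_s^{-1}$ and $t_s^{-2}$. The functions $U_s=t_s\mathbf 1_{\Xi_s}$ and $V_s=t_s^2\mathbf 1_{\Xi_s'}$ have mean one. Put
$$Y=\sum_{s\in S}\sigma_s\beta_s(U_s-V_s),\qquad\beta_s=2^{-s}b_s,$$
where $b_s\in\{s^{-2},s^{-1}\}$ and $\sigma_s\in\{-1,1\}$ are still to be chosen. Then $Y$ is integrable and centered.

For $i=1,2$ we have $\Lambda(\beta_st_s^i)/t_s^i=O(b_s\log s)$. Hence there is a sequence $\delta_s\to0$, independent of these choices, such that
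$$E\Phi(|Y|)\le\Phi(0)+\sum_{s\in S}\delta_sb_s\log s .$$
We may assume that $\delta_s\ge1/\log s$. Choose disjoint finite sets $S_j\subset S$ on which $\delta_s\le2^{-j}$ and for which $1\le\sum_{s\in S_j}(\log s)/s\le2$. Let $b_s=s^{-1}$ on their union and $b_s=s^{-2}$ elsewhere. Then
\begin{equation}\label{bs}
E\Phi(|Y|)<\infty,\qquad\sum_{s\in S}b_s<\infty,\qquad\sum_{s\in S}b_s\log s=\infty .
\end{equation}
The second relation gives $E[|Y|\log^+|Y|]<\infty$.

Let $\tau_s$ be the first $i>t_{s-1}$ with $\xi_i\in\Xi_s$, and put
$$X_s=b_s\frac{t_s}{\tau_s}\,\mathbf 1\{t_s/s\le\tau_s\le t_s\}\in[0,1].$$
These variables depend on disjoint sets of observations, so they are independent. For $t_s/s\le i\le t_s$ we have $P(\tau_s=i)\ge1/(et_s)$, whence $EX_s\ge e^{-1}b_s\log(s/2)$. By \eqref{bs}, we can split $S$ into consecutive finite groups $\Gamma_1,\Gamma_2,\dots$ with $\sum_{s\in\Gamma_j}EX_s\ge j^2$. Chebyshev's inequality gives $P(\sum_{s\in\Gamma_j}X_s<j^2/2)\le4/j^2$, and therefore
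\begin{equation}\label{groups}
\sum_{s\in\Gamma_j}X_s\to\infty\quad\text{a.s.}
\end{equation}
We set $\sigma_s=(-1)^j$ for $s\in\Gamma_j$.

\emph{The sample averages.} Fix $s\in S$ and write $T=t_s$. The variable $Y^{(s)}=\sum_{l\in S,\,l<s}\sigma_l\beta_l(U_l-V_l)$ is centered and bounded by $t_{s-4}^2=T^{1/8}$. Consider the following events.
\begin{itemize}
\item[(E1)] No $\xi_i$ with $i\le T^8$ lies in $\Xi_l\cup\Xi_l'$ for any $l>s$.
\item[(E2)] $|A_NY^{(s)}|\le T^{-1/16}$ for $N\ge T^{1/2}$, and $N|A_NY^{(s)}|\le T^{3/4}$ for $N\le T$.
\item[(E3)] $A_NU_s\le s^2$ and $A_NV_s\le s^2$ for all $N$.
\item[(E4)] $A_NU_s\ge3/4$ for $N\ge s^2T$, and $A_NV_s\le2$ for $N\ge s^2T^2$.
\end{itemize}
Since $t_{s+4}=T^{16}$, (E1) fails with probability $O(T^{-8})$. By Lemma \ref{maxi}(iii) and Kolmogorov's inequality, (E2) fails with probability $O(T^{-1/8})$. By Lemma \ref{maxi}(ii) and (iii), (E3) and (E4) fail with probability $O(s^{-2})$. So a.s.\ all four hold for all large $s$. We fix data for which this and \eqref{groups} are true.

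By (E1),
\begin{equation}\label{dec}
\sigma_sA_NY=\sigma_sA_NY^{(s)}+\beta_s(A_NU_s-A_NV_s),\qquad N\le T^8 .
\end{equation}
By (E3), $A_NU_s=0$ for $N<T/s^2$ and $A_NV_s=0$ for $N<T^2/s^2$. In particular, for large $s$, $\tau_s$ is the very first index with $\xi_i\in\Xi_s$.

Suppose that a run has $x_k\neq\sigma$ for all large $k$, where $\sigma\in\{-1,1\}$. Its consecutive sample sizes have ratio at most $\rho=r+1$. Let \emph{stage $s$} consist of the iterations with $T^{1/2}\le N_k<T^8$. The stages follow one another without gaps. Consider a large $s$ with $\sigma_s=\sigma$, so that in particular $T^{-1/16}\le\beta_s/(4\rho)$. The implied constants below do not depend on $s$.

\emph{Movement away from $\sigma$.} Let $\mathcal W=[T^2/s^2,s^2T^2]$. In stage $s$, \eqref{dec} gives $\sigma A_{N_k}Y\ge-3\beta_s$ if $N_k\notin\mathcal W$. Since $k\le\kappa T^8$, these iterations move away from $\sigma$ by $O(2^s\beta_s)=O(b_s)$ in total.

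If $N_k\in\mathcal W$, then $\sigma A_{N_k}Y\ge-2s^2\beta_s$. The last size $N$ below $T^2/s^2$ satisfies $N\ge T^2/(\rho s^2)\ge s^2T$, and so $\sigma A_NY\ge\beta_s/2$. By Lemma \ref{keep} and Theorem \ref{growth}, the iterations with $N_k\in\mathcal W$ satisfy
$$\frac{\uz\beta_sT^2}{2\rho s^2}<k\le\kappa s^2T^2 .$$
The sum of $1/k$ over this range is $O(s)$. So these iterations move away from $\sigma$ by $O(s^3\beta_s)=O(b_s)$ as well.

\emph{Movement towards $\sigma$.} Suppose that $X_s>0$ and let $N$ be the first sample size with $N\ge\tau_s$. Then $T^{1/2}<N\le\rho\tau_s\le\rho T<T^2/s^2$. By \eqref{dec},
$$\sigma A_NY\ge\frac{\beta_sT}{N}-T^{-1/16}\ge a:=\frac{\beta_sT}{2N},\qquad a\le s\beta_s\le1 .$$
While $N_k<\tau_s$ we have $A_{N_k}Y=A_{N_k}Y^{(s)}$, so $\theta_k\le CT^{3/4}/(kN_k)$ by (E2). Once $k>CT^{3/4}$, the size is therefore multiplied by at least $r$ in every iteration until it reaches $N$. Thus $N$ is first used at an iteration $k_0\le CT^{3/4}+O(\log T)\le2CT^{3/4}$. By Lemma \ref{keep}, this sample moves the iterate towards $\sigma$ by at least
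$$\uz a\log\frac{\uz\beta_sT^{1/4}}{4C}\ge\frac{\uz}{8}\,2^sa\ge\frac{\uz}{16\rho}X_s .$$

Altogether, the net displacement towards $\sigma$ in stage $s$ is at least $\uz X_s/(16\rho)-O(b_s)$. Sum this over $s\in\Gamma_j$ with $(-1)^j=\sigma$. By \eqref{bs} and \eqref{groups}, the sum exceeds $2$ for large $j$, a contradiction.
\end{proof}

{\bf Remark.} On the problem just constructed, the rule $N_{k+1}=N_k+1$ gives a.s.\ convergence by Proposition \ref{linear}. Thus increasing the sample faster can destroy convergence.

Finally, finite variance does not suffice for independent samples. Consider
\begin{equation}\label{two}
\Omega=[-1,1]\times[0,1],\qquad\tilde f(x,\xi)=-Y(\xi)\,x^{(1)}+|x^{(2)}| ,
\end{equation}
with $Y$ centered and square integrable. Assumptions A\ref{A1} and A\ref{A2} hold, and $G=(-Y,0)^T$ gives $L=|Y|$. The next theorem, proved in the Appendix, applies for example if $P(L>t)\sim(t\log t)^{-2}$.

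\begin{theorem}\label{necJ}
Let $L\geq 0$ satisfy $EL^2<\infty$ and $J(L)=\infty$, and let $Y$ be symmetric with $|Y|$ distributed as $L$. For any parameters in S0, there are $D\in\mathbb N$ and a nonanticipative choice of subgradients with the following property. On problem \eqref{two}, with independent samples and $N_{k+1}=D(k+1)$ at each increase, $x_k^{(1)}$ oscillates a.s., whatever nonanticipative choices are made in S2, S4 and S6.
\end{theorem}

\section{Conclusions}\label{sec5}

The sample size test of AN-SPS produces enough growth by itself, so neither a summability assumption nor bounded noise is needed. What limits convergence to a single solution is the tail of the subgradient noise on the solution set. Over all choices that the framework allows, the exact condition is $H(L)<\infty$ for cumulative samples, and $J(L)<\infty$ for independent samples with finite variances. For the particular rule \eqref{geo}, we have shown that $L\log L\log\log\log L$ is sufficient and that its order cannot be lowered. We have not characterized all laws for which that rule converges. This question and the case of dependent observations remain open.

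\section{Appendix}\label{sec6}

\begin{proof}[\bf Proof of Lemma \ref{maxi}]
For cumulative samples, $A_NU$ is a reversed martingale. The claims are then the strong law and Doob's weak type and $L^2$ inequalities, with $C_3=4$.

For geometric samples, put $r'=r/(r-1)$. Then $\sum_{n_j\ge t}1/n_j\le r'/t$ and $\sum_{n_j<t}n_j\le r't$. Bounding the supremum by a sum gives (iii). Let $U\ge0$, $y>0$ and $\mu_j=E[U\mathbf 1\{U\le yn_j\}]$. Truncation at $yn_j$ and Chebyshev's inequality yield
\begin{align*}
\sum_jP(|A_{n_j}U-\mu_j|>y)&\le E\sum_j\Big(n_j\mathbf 1\{U>yn_j\}+\frac{U^2}{y^2n_j}\mathbf 1\{U\le yn_j\}\Big)\\
&\le 2r'EU/y.
\end{align*}
Since $\mu_j\uparrow EU$, the Borel--Cantelli lemma gives (i) for $U\ge0$, and linearity gives it in general. The same estimate gives $P(\sup_jA_{n_j}U>2y)\le2r'EU/y$ for $y\ge EU$. This bound is trivial for $y<EU$, so (ii) holds with $C_3=4r'$.
\end{proof}

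\begin{proof}[\bf Proof of Theorem \ref{mainI}]
We verify the conditions of Proposition \ref{path}. Write $\bar U_N$ for the mean of $N$ independent copies of $U$.

For (a), let $U=\tilde f(x,\xi)-\tilde f(x^*,\xi)$ with $x\in\mathcal O$. Fix $\varepsilon>0$ and put $\delta_N=P(|\bar U_N-EU|>\varepsilon)$. Since $U$ has finite variance, the Hsu--Robbins theorem \cite{hr} gives $\sum_N\delta_N<\infty$. No size is drawn twice, so the expected number of new samples whose mean deviates by more than $\varepsilon$ is
$$E\sum_{k\ge1}\mathbf 1\{N_k>N_{k-1}\}\,\delta_{N_k}\le\sum_N\delta_N<\infty .$$
Each sample is used only finitely often by Theorem \ref{growth}. Hence (a) holds a.s.

For (b), let $\mathcal K_m=\{k:2^m\le k<2^{m+1},\ N_k>N_{k-1}\}$, $m\geq 0$. For $k\in\mathcal K_m$ put $\lambda_k=\kappa N_k/2^m\ge1$, and define
$$Q_m(U)=\max_{k\in\mathcal K_m}(1+\log\lambda_k)\|A_{\cN_k}U\|,$$
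with $Q_m(U)=0$ if $\mathcal K_m$ is empty. Consider the terms $\|w_l\|/l$ whose sample was first used at an iteration in $\mathcal K_m$. Those with $l<2^{m+1}$ sum to at most $Q_m(W)$. The others use the sample of $k=\max\mathcal K_m$ and have $l\le\kappa N_k$, so they sum to at most $\|w_k\|\log\lambda_k\le Q_m(W)$. It thus suffices to prove that $\sum_mEQ_m(W)<\infty$.

Suppose first that $EU=0$, $\|U\|\le1$ and $E\|U\|\le\pi$ for some $\pi\in(0,1]$. The Cauchy--Schwarz inequality and expansion of the fourth power give
\begin{gather*}
E\|\bar U_N\|^{3/2}\le\big(E\|\bar U_N\|\;E\|\bar U_N\|^2\big)^{1/2}\le\pi N^{-1/2},\\
E\|\bar U_N\|^4\le\pi N^{-3}+3\pi^2N^{-2}.
\end{gather*}
Bound a power of $Q_m(U)$ by the sum of the corresponding powers over $2^m\le k<2^{m+1}$, and condition the $k$th term on $\mathcal F_{k-1}$. We have $N_k=\lambda_k2^m/\kappa$, and $(1+\log\lambda)^4\lambda^{-1/2}$ is bounded on $[1,\infty)$. Hence, with constants depending only on $\kappa$,
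$$EQ_m(U)^{3/2}=O(\pi2^{m/2}),\qquad EQ_m(U)^4=O(\pi4^{-m}+\pi^22^{-m}).$$
By Jensen's inequality, $EQ_m(U)$ is both $O(\pi^{2/3}2^{m/3})$ and $O(\pi^{1/4}2^{-m/2}+\pi^{1/2}2^{-m/4})$. Using the first bound for $2^m\le\pi^{-1/2}$ and the second otherwise, we find a constant $C_5$, depending only on $\kappa$, such that
\begin{equation}\label{sqrtpi}
\sum_mEQ_m(U)\le C_5\sqrt\pi .
\end{equation}

Now let $\mathcal E_0=\{L\le1\}$ and $\mathcal E_i=\{2^{i-1}<L\le2^i\}$ for $i\ge1$. Put $U_i=2^{-i-1}(W\mathbf 1_{\mathcal E_i}-E[W\mathbf 1_{\mathcal E_i}])$. Then $W=\sum_i2^{i+1}U_i$, $\|U_i\|\le1$ and $E\|U_i\|\le P(\mathcal E_i)$. By the triangle inequality and \eqref{sqrtpi},
$$\sum_mEQ_m(W)\le2C_5\sum_{i\ge0}2^i\sqrt{P(\mathcal E_i)}\le2C_5(1+4J(L))<\infty.\qedhere$$
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{necJ}]
Put $\omega=\uz/(4C)<1$ and take an integer $D>\max\{N_0,8/(\omega\uz)\}$. Then $N_k\le Dk$ for $k\ge1$. Attach to each $k\ge1$ its own independent sample of size $Dk$, to be used if $N_k>N_{k-1}$. Let $\hat Y_k$ be the mean of $Y$ over that sample. By the Hsu--Robbins theorem, $\hat Y_k\to0$ a.s. Since $E|\hat Y_k|=O(k^{-1/2})$, we also have $\sum_k|\hat Y_k|/k<\infty$ a.s.

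For $m\ge1$ write $K=4^m$, and put
$$u_m=\inf\{u\ge0:P(L>u)\le K^{-2}\},\qquad y_m=\frac{u_m}{2DK}.$$
Then $P(L\ge u_m)\ge K^{-2}$. Moreover, $J(L)\le u_1+\sum_mu_{m+1}4^{-m}$, so $\sum_my_m=\infty$.

For independent symmetric $Y_i$, L\'evy's inequality \cite[Proposition 2.3]{lt} gives $P(\max_i|Y_i|\ge u)\le2P(|\sum_iY_i|\ge u)$. Hence, for $K\le k<2K$ and $\sigma=\pm1$,
$$P(\sigma\hat Y_k\ge y_m)\ge\tfrac14(1-e^{-1/K})\ge\frac1{8K}.$$
Let $\mathcal E_m^\sigma$ be the event that $\sigma\hat Y_k\ge y_m$ for some $k\in[K,2K)$. For fixed $\sigma$, these events are independent and have probability at least $1-e^{-1/8}$. Therefore
\begin{equation}\label{ym}
\sum_my_m\mathbf 1_{\mathcal E^\sigma_m}=\infty\quad\text{a.s., for }\sigma=\pm1 .
\end{equation}

We now choose the subgradients. Keep a target $\sigma$, and reverse it whenever $x_k^{(1)}=\sigma$. For each $m$, a \emph{holding period} of $K$ iterations starts at the first $k\in[K,2K)$, if any, with $\sigma A_{\cN_k}Y\ge y_m$. The subgradient is unique unless $x_k^{(2)}=0$. In that case we take its second component to be $-\omega$ within a holding period and $0$ otherwise.

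For large $k$ we have $|A_{\cN_k}Y|<\min\{1,1/(CD)\}$, and so $q_k\le2$. Then \eqref{step} has the following consequences.
\begin{itemize}
\item If $x_k^{(2)}>0$, the second coordinate decreases by at least $\uz/(2k)$ or becomes zero. So it vanishes infinitely often.
\item If $x^{(2)}_k=0$ outside a holding period, then $x_{k+1}^{(2)}=0$ and $\theta_k<1/(Dk)\le1/N_k$. So the sample is replaced.
\item If $x^{(2)}_k=0$ within the $m$th holding period, then $k<3K$ and
$$\frac1{DK}<\frac{\omega\uz}{2k}\le x^{(2)}_{k+1}\le\frac{\omega C}k=\frac{\uz}{4k}\le\gamma_{k+1}.$$
So $x^{(2)}_{k+2}=0$, and both $\theta_k$ and $\theta_{k+1}$ exceed $1/(DK)$.
\end{itemize}
The previous holding period ends before $3K/4$. Thus, for large $m$, the second coordinate is zero from iteration $K-1$ until the next holding period starts. Every iteration from $K$ up to and including that start uses its own sample. If a holding period starts in $[K,2K)$, its sample has size at least $DK$ and is therefore kept throughout the period.

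Suppose that the target is eventually constant, equal to $\sigma$. For large $m$, the event $\mathcal E_m^\sigma$ then produces a holding period, which moves $x^{(1)}$ towards $\sigma$ by at least $K\cdot\uz y_m/(6K)=\uz y_m/6$. A held sample always points to $\sigma$. Hence, for large $k$, a step away from $\sigma$ is possible only if iteration $k$ uses its own sample. The total length of these steps is at most $C\sum_k|\hat Y_k|/k<\infty$. By \eqref{ym}, the net displacement of $x^{(1)}$ is infinite, a contradiction. So the target is reversed infinitely often.
\end{proof}

\end{document}
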